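# The Exact Limits of Memory-Efficient Distributed Learning under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipped local updates are a cheap way to train under heavy-tailed noise. We ask whether any other memory-efficient algorithm can do better, and answer the question exactly for generalized linear models with Gaussian features and sample size proportional to the dimension $d$. The label channel is arbitrary, so the noise need not have any moments. For any fixed numbers of nodes, rounds and local passes, we determine the smallest error attainable with $o(d^2)$ bits per node. A nested method with a scalar clipping function attains it with $O(d\log d)$ bits. The lower bound places no restriction on computation or on the form of the updates. As a consequence, the fixed point of approximate message passing, a conjectured computational barrier, is an unconditional barrier for subquadratic memory and a bounded number of passes. We also obtain the sharp constant for noiseless streaming regression, and show that the factor of two between online and batch perceptron learning is forced by memory.

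## 1 Introduction

Large models are trained on many nodes, and both the memory of a node and the bandwidth between nodes are scarce. The usual design is nested: nodes run an inner optimizer on their own data, and an outer optimizer merges the results. Heavy-tailed noise makes the choice of these optimizers delicate, since a few samples can dominate an update.

Lee, Zaheer and Li (2025) study this design in their TailOPT framework. They prove convergence under a bounded noise moment. They also observe that $Bi^2Clip$, which clips at both levels and keeps no gradient statistics, competes with adaptive methods that store and transmit more. This raises a question that convergence bounds do not settle: *what is the best error that a memory-efficient algorithm can attain, and does a clipped method attain it?*

We answer it for high-dimensional generalized linear models. These include linear regression with Gaussian features and heavy-tailed labels, one of the controlled experiments of Lee et al. Our contributions are the following.

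- **The exact optimal error.** A scalar recursion gives the best error among all nested algorithms with $o(d^2)$ bits per node, for every label channel (Theorems 1 and 2).
- **Optimality of clipped local SGD.** For an isotropic Gaussian parameter, additive noise and one pass, the optimum is attained by SGD on transformed residuals, followed by averaging with an explicit outer step size (Corollary 1).
- **An unconditional hard phase.** With any fixed number of passes, no algorithm with subquadratic memory beats approximate message passing (AMP), even where the data permit near-perfect recovery (Corollary 2).

The main step is an approximate sufficiency principle. Once the clipped gradients of a minibatch are public, a short conversation with its owner reveals almost nothing more about the parameter (Proposition 1).

## 2 Related Works

**Heavy-Tailed Noise and Local Updates.** Clipping under a bounded noise moment was analyzed by Zhang et al. (2020), and with local updates by Yang et al. (2022) and Lee et al. (2025). Woodworth et al. (2021) characterize intermittent communication under bounded variance, up to logarithms. These works give rates over broad function classes in an oracle model. We treat a narrower statistical model, allow any use of the raw samples, and find the exact error.

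**Memory and Communication Lower Bounds.** Raz (2016) proved a quadratic memory barrier for parities. Sharan et al. (2019) proved the first such barrier for regression from random samples, and Dagan et al. (2019) treated adversarial streams. For noiseless Gaussian regression, OpenAI (2026a,b) showed that $o(d^2)$ bits force $2^{-16}d\log_2(1/\epsilon)$ samples, uniformly in the accuracy $\epsilon\le 1/10$. Other tradeoffs appear in Braverman et al. (2016), Garg et al. (2026) and arXiv:2612.42591. To our knowledge, none of these works identifies an optimal learning curve.

**Online Learning and Message Passing.** Our algorithm combines known ideas. Filtering with a smoothed score goes back to Masreliez (1975). The one-pass curves appear in Kinouchi and Caticha (1992), Opper (1996) and Manoel et al. (2017). Revisiting a minibatch follows expectation propagation (Minka, 2001) and generalized AMP (Rangan, 2011). Barbier et al. (2019) computed the unrestricted Bayes error and identified regimes where AMP falls short of it. The closest lower bound is that of Celentano et al. (2020), who show that AMP is optimal among methods that alternate matrix–vector products with entrywise Lipschitz maps. Our contribution is to prove optimality with a bound on memory in place of that structural assumption.

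**Proof Techniques.** We use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) and the comparison of internal and external information in protocols (Barak et al., 2010). Conditionally independent posterior copies, or replicas, are standard in Bayesian inference (e.g., Montanari, 2008). To our recollection they also appear in a companion preprint to OpenAI (2026a). One of our steps is an interactive analogue of the conditional central limit theorem of Reeves (2017).

## 3 Problem Formulation

We estimate $\theta\in\mathbb R^d$ with loss $\operatorname{err}(\hat\theta)=\|\hat\theta-\theta\|^2/d$.

**Assumption 1 (Prior).** We have $\theta_j=\mu_j+\sigma_jG_j$ and $\mathbb E\theta_j^2=1$. The pairs $(\mu_j,\sigma_j)$ are i.i.d. from a fixed law with $|\mu_j|\le K$ and $1/K\le\sigma_j\le K$. The $G_j$ are independent standard normals. The scales $\sigma_j$ are public.

**Assumption 2 (Samples).** Given $\theta$, the samples $(a,y)$ are i.i.d., with $a\sim N(0,I_d)$ and $y\sim\mathsf P(\cdot\mid z)$, where $z=\langle a,\theta\rangle/\sqrt d$. The channel $\mathsf P$ is any fixed Markov kernel into a standard Borel space.

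Assumption 1 covers Gaussian priors and slightly smoothed sparse or binary priors. Unequal scales represent anisotropic features after whitening. Assumption 2 covers any additive noise, noiseless labels and classification.

**Algorithms.** There are $N$ nodes and $R$ rounds. In each round, every node receives a new shard of $\lfloor\alpha d\rfloor$ samples and reads it $p$ times in the same order. Between samples it keeps a state of $S$ bits. The next state is an arbitrary measurable function of the state, the sample, the time, the scales and shared randomness.

After each round the nodes send their states to a server. The server remembers all messages, and chooses the next initial states and the final output. We fix $N,R,p,\alpha$ and let $d\to\infty$. The case $N=R=1$ is $p$-pass streaming.

## 4 ScoreClip: A Nested Method with Linear Memory

Two scalar problems define the method. The first depends on the prior. For $G\sim N(0,I_d)$ and a signal-to-noise ratio (SNR) $\tau\ge0$, let
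$$f_\tau(u)=\mathbb E[\theta\mid\tau\theta+\sqrt\tau G=u,\ \sigma].$$
This map acts coordinate-wise. Write $\operatorname{mmse}(\tau)$ for its mean squared error per coordinate.

The second depends on the channel. For $\nu\in(0,1]$, draw independent $\omega\sim N(0,1-\nu)$ and $t\sim N(0,1)$, and then $y\sim\mathsf P(\cdot\mid\omega+\sqrt\nu\,t)$. Set
$$g_\nu(\omega,y)=\frac{\mathbb E[t\mid\omega,y]}{\sqrt\nu},\qquad J(\nu)=\mathbb E\,g_\nu^2,\qquad j(\tau)=J(\operatorname{mmse}(\tau)).$$

If $y=z+\xi$, then $g_\nu=-(\log p_\nu)'(y-\omega)$, where $p_\nu$ is the density of $\xi+\sqrt\nu\,t$. In that case $J(\nu)$ is the Fisher information of $p_\nu$. For Student $t$ noise $g_\nu$ is bounded, so it is a soft clipping of the residual.

**Algorithm 1 (ScoreClip).** Choose a number $B$ of minibatches. Put $\varepsilon=\alpha/B$, $u=0$ and $\tau=0$. In each round:

1. Each node splits its shard into minibatches $(A_\beta,y_\beta)$, $\beta\le B$, and sets $u_\beta=0$, $s_\beta=0$.
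2. In each pass, for $\beta=1,\dots,B$, the node computes
$$\tau'=\tau+\sum_{\gamma\ne\beta}s_\gamma,\qquad v=f_{\tau'}\Big(u+\sum_{\gamma\ne\beta}u_\gamma\Big),\qquad\nu=\operatorname{mmse}(\tau'),$$
$$s_\beta\leftarrow\varepsilon J(\nu),\qquad u_\beta\leftarrow d^{-1/2}A_\beta^\top g_\nu(A_\beta v/\sqrt d,\ y_\beta)+s_\beta v.$$
3. Each node sends $\sum_\beta u_\beta$. The server adds these $N$ vectors to $u$, and adds $N\sum_\beta s_\beta$ to $\tau$.

The output is $f_\tau(u)$. Each matrix product can be accumulated one sample at a time.

## 5 Optimality of ScoreClip

The progress of one node is described by the equation
$$\tau(s)=\tau(0)+\int_{(s-\alpha)_+}^{s}j(\tau(w))\,dw.\tag{1}$$
Put $\tau_0=0$. Given $\tau_r$, solve (1) with $\tau(0)=\tau_r$ and set
$$\tau_{r+1}=\tau_r+N\big(\tau(p\alpha)-\tau_r\big),\qquad\nu_r=\operatorname{mmse}(\tau_r).\tag{2}$$

**Theorem 1.** Let Assumptions 1–2 hold and let $\eta>0$. For $B$ large enough, and suitable bounded approximations of the $g_\nu$ that are Lipschitz in $\omega$, Algorithm 1 runs with $S=O(d\log d)$ and satisfies
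$$\mathbb P\big(\operatorname{err}(\hat\theta)\ge\nu_R+\eta\big)\to0.$$

**Theorem 2 (main result).** Let Assumptions 1–2 hold and let $\eta>0$. Every algorithm with $S=o(d^2)$ satisfies
$$\mathbb P\big(\operatorname{err}(\hat\theta)\le\nu_R-\eta\big)\to0.$$

We therefore call $\nu_R$ the optimal error. All proofs are in the appendix.

**Corollary 1 (Heavy-tailed regression).** Let $\theta\sim N(0,I_d)$, $p=1$ and $y=z+\xi$, where $\xi$ has any law. Let $\nu_{\rm loc}$ be the value at time $\alpha$ of the solution of $\dot\nu=-\nu^2J(\nu)$ started at $\nu_r$. Then
$$\frac1{\nu_{r+1}}=\frac1{\nu_r}+N\Big(\frac1{\nu_{\rm loc}}-\frac1{\nu_r}\Big).$$
Algorithm 1 is local SGD on the transformed residuals, followed by averaging with an outer step size that tends to $N\nu_{r+1}/\nu_{\rm loc}$ as $B\to\infty$. If $\xi$ has finite Fisher information $J_0$, then $\nu_R\sim1/(NR\alpha J_0)$ as $R\to\infty$, whatever its tails.

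**Corollary 2 (The AMP barrier).** Let $N=R=1$. Let $\tau_{\rm AMP}$ be the smallest nonnegative solution of $\tau=\alpha j(\tau)$, or $\infty$ if there is none. For every $p$, the optimal error is at least $\operatorname{mmse}(\tau_{\rm AMP})$, and it converges to this value as $p\to\infty$. There are instances where this value exceeds an absolute constant while unrestricted estimators attain arbitrarily small error.

**Corollary 3 (Sharp constants).** Let $\theta\sim N(0,I_d)$.

1. For noiseless labels and $p=1$, the optimal error is $\big(1+N(e^\alpha-1)\big)^{-R}$. On a single stream, the sample threshold for a fixed relative error $\epsilon$ is thus $2d\ln(1/\epsilon)$ to first order in $d$.
2. For $y=\operatorname{sign}z$ and $N=R=1$, the ratio of the optimal one-pass error to $\operatorname{mmse}(\tau_{\rm AMP})$ tends to $4$ as $\alpha\to\infty$. This is a factor of two in angle.

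**Discussions.** Theorem 2 covers $Bi^2Clip$, Adam, outer momentum and sketched preconditioners, in any implementation with $o(d)$ bits per parameter. In the setting of Corollary 1, none of them improves on a method that keeps no gradient statistics. The optimal nonlinearity acts on each sample's residual. We do not claim that coordinate-wise clipping attains the optimum.

The memory threshold is tight up to a logarithm. With noiseless labels and $\alpha>1$, storing the data in $O(d^2\log d)$ bits gives vanishing error, against $e^{-\alpha}$ in Corollary 3.

## 6 Conclusion

In this model, the whole range of memory from $d\log d$ to $o(d^2)$ bits has one optimal learning curve, and a clipped nested method attains it. The result needs Gaussian features, a known prior and channel, a Gaussian component in the prior, and fixed $N,R,p,\alpha$. Growing numbers of passes and general objectives remain open.

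## References

- Barak, Braverman, Chen, Rao (2010). How to compress interactive communication. STOC.
- Barbier, Krzakala, Macris, Miolane, Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS.
- Bayati, Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys.
- Braverman, Garg, Ma, Nguyen, Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC.
- Celentano, Montanari, Wu (2020). The estimation error of general first order methods. COLT.
- Dagan, Kur, Shamir (2019). Space lower bounds for linear prediction in the streaming model. COLT.
- Garg, Hastings, Pabbaraju, Sharan (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
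- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory.
- Guo, Wu, Shamai, Verdú (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inf. Theory.
- Kinouchi, Caticha (1992). Optimal generalization in perceptrons. J. Phys. A.
- Lee, Zaheer, Li (2025). Efficient distributed optimization under heavy-tailed noise. ICML; arXiv:2502.04164.
- Manoel, Krzakala, Tramel, Zdeborová (2017). Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. Allerton.
- Masreliez (1975). Approximate non-Gaussian filtering with linear state and observation relations. IEEE Trans. Automat. Control.
- Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
- Minka (2001). Expectation propagation for approximate Bayesian inference. UAI.
- Montanari (2008). Estimating random variables from random sparse observations. Eur. Trans. Telecommun.
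- OpenAI (2026a). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
- OpenAI (2026b). Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math.
- Opper (1996). On-line versus off-line learning from random examples: general results. Phys. Rev. Lett.
- Rangan (2011). Generalized approximate message passing for estimation with random linear mixing. ISIT.
- Raz (2016). Fast learning requires good memory. FOCS.
- Reeves (2017). Conditional central limit theorems for Gaussian projections. ISIT.
- Sharan, Sidford, Valiant (2019). Memory-sample tradeoffs for linear regression with small error. STOC.
- Woodworth, Bullins, Shamir, Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT.
- Yang, Qiu, Liu (2022). Taming fat-tailed noise in federated learning. NeurIPS.
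- Zhang et al. (2020). Why are adaptive methods good for attention models? NeurIPS.

## Appendix A: Preliminaries

A *block* is a minibatch of $m=\varepsilon d$ samples, with $\varepsilon\le1/8$. We ignore rounding, which affects boundedly many samples. A *turn* is one reading of a block.

We let $d\to\infty$ with $\varepsilon$ fixed. Constants $c,C$ may depend on $K,\alpha,N,R,p$ and on a parameter $\Lambda$ introduced below, but never on $\varepsilon$ or $d$. Thus $o(d)$ terms can be absorbed into $\varepsilon m$. We write $P_V$ for orthogonal projection, $H$ for entropy and $\mathsf h$ for differential entropy. We always condition on the scales.

We use five standard facts.

- **(F1)** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.
- **(F2)** If $\xi$ has independent centered $C$-sub-Gaussian coordinates and $V$ is a fixed subspace, then $\mathbb E\exp(c\|P_V\xi\|^2)\le2^{\dim V}$.
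- **(F3)** Let $T=\xi+\sqrt\lambda G'$, with $G'$ standard Gaussian and independent of $(X,\xi,\mathcal C)$. If $\xi_0$ is a function of $\mathcal C$, then $I(X;T\mid\mathcal C)\le\mathbb E\|\xi-\xi_0\|^2/(2\lambda)$.
- **(F4)** If $X$ and $X'$ are independent given $(\theta,\mathcal C)$, then $I(\theta;X\mid\mathcal C,X')\le I(\theta;X\mid\mathcal C)$.
- **(F5)** In a scalar Gaussian channel with side information, the derivative in the SNR of the mutual information is half the MMSE. The derivative of the MMSE is minus the mean squared posterior variance (Guo et al., 2005, 2011).

**Lemma 1.** Let $W$ be a standard Brownian motion, $y\sim\mathsf P(\cdot\mid W_1)$, and $\gamma_q=g_{1-q}(W_q,y)$ for $q<1$. Then $\gamma$ is a martingale, and for all $q'\le1$,
$$\mathbb E[\gamma_qW_{q'}]=J(1-q)\,(q'-q)_+.$$
The function $j$ is nondecreasing and satisfies $j(\tau)\le K^2+\tau$. It is Lipschitz on bounded intervals, uniformly over channels.

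*Proof.* By the Brownian bridge formula, $(W_1-W_q)/(1-q)$ is a martingale for the filtration generated by $(W_1,y,W_{[0,q]})$. Its conditional expectation given $(y,W_{[0,q]})$ is $\gamma_q$. Hence $\gamma$ is a martingale, and $J$ is nonincreasing.

For $q'\le q$ the identity follows from independence of increments. For $q'>q$ it follows from $\mathbb E[W_{q'}-W_q\mid y,W_{[0,q]}]=(q'-q)\gamma_q$.

Next, $J(\nu)\le1/\nu$, and revealing $\mu$ shows that $\operatorname{mmse}(\tau)\ge1/(K^2+\tau)$. Finally,
$$\nu-\nu^2J(\nu)=\mathbb E\operatorname{Var}(W_1\mid W_{1-\nu},y),$$
and $W_{1-\nu}$ is a Gaussian observation of $W_1$ with SNR $(1-\nu)/\nu$. By (F5) and bounded fourth moments, $J$ and $\operatorname{mmse}$ are locally Lipschitz, uniformly over channels. ∎

For $\lambda\in\{0,\varepsilon\}$, the discrete form of (1) is
$$\tau^{(n)}=\tau(0)+(1-\lambda)\varepsilon\sum_{k=\max(1,n-B+1)}^{n-1}j(\tau^{(k)}),\qquad 1\le n\le pB.\tag{3}$$
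This sequence is nondecreasing, by induction. A round adds $N(1-\lambda)\varepsilon\sum_{k>(p-1)B}j(\tau^{(k)})$ to the SNR. By Lemma 1 and Grönwall's inequality, all SNRs are at most $C$, and the final one is $\tau_R+O(\varepsilon)$.

## Appendix B: A Gaussian Coupling and the Proof of Theorem 1

We attach to each turn a vector $T$ that is an exact Gaussian observation of $\theta$ and is nearly computable from the block. The construction may use $\theta$. It does not depend on the algorithm being analyzed.

Consider the $i$-th turn of a block $(A,y)$. Let $O_i$ consist of the vectors $T$ from earlier rounds, and those produced so far by the *other* blocks of the same node. Let $v_i=\mathbb E[\theta\mid O_i]$, and let $1-q_i$ be its mean squared error per coordinate. Define
$$J_i=J(1-q_i),\qquad g^{(i)}=g_{1-q_i}(Av_i/\sqrt d,\,y),\qquad u^{(i)}=d^{-1/2}A^\top g^{(i)}+\varepsilon J_iv_i.$$
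At $i=0$, all three are zero. Put
$$s=\varepsilon(J_i-J_{i-1}),\qquad\psi=g^{(i)}-g^{(i-1)},\qquad\mathcal S=\operatorname{span}(\theta,v_1,\dots,v_i).$$

If $s=0$, produce nothing. Otherwise, orthogonalize $\psi$ against the block's earlier vectors $\hat\psi$ and normalize it to get a new $\hat\psi$. If this fails, take any unit vector orthogonal to the earlier ones. With fresh standard Gaussians $G',G''$, set
$$G=P_{\mathcal S}^\perp A^\top\hat\psi+P_{\mathcal S}G'',\qquad T=\sqrt{1-\lambda}\,(\sqrt s\,\theta+G)+\sqrt\lambda\,G'.$$

**Lemma 2.**

(a) $G$ is standard Gaussian. It is independent of $\theta$, the earlier vectors $T$, and all data and auxiliary variables outside the active block, taken together.

(b) $u^{(i)}-u^{(i-1)}=\sqrt s\,(\sqrt s\,\theta+G)+o_P(\sqrt d)$ in Euclidean norm.

*Proof.* (a) Fix $\theta$, everything outside the block, and the block's channel randomness and earlier auxiliary variables. So far the construction has accessed $A$ only through the adaptive linear queries $A\theta$, $Av_l$ for $l\le i$, and $A^\top\hat\psi$ for the earlier $\hat\psi$. Given the answers, the component of $A$ orthogonal to all these queries is still standard Gaussian. That component contains $P_{\mathcal S}^\perp A^\top\hat\psi$, which proves (a).

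It follows that the vectors $T$ are independent Gaussian observations with SNRs $(1-\lambda)s$. It also follows that $O_i$ is independent of the block given $\theta$, and that its SNR obeys (3).

(b) The coordinates of $(v_1,\dots,v_i,\theta)$ are i.i.d. Their Gram matrix divided by $d$ is therefore within $O_P(d^{-1/2})$ of the covariance of $(W_{q_1},\dots,W_{q_i},W_1)$. This covariance is nonsingular once zero and repeated vectors are removed.

Given $(\theta,O_i)$, the rows of $A[v_1,\dots,v_i,\theta]/\sqrt d$ are i.i.d. Gaussian. Their joint law has divergence $O_P(1)$ from that of $m$ Brownian samples. So laws of large numbers for integrable functions of a row and its label carry over in probability.

Martingale increments are orthogonal, so $\|\psi/\sqrt d-\sqrt s\,\hat\psi\|\to0$ in probability. Taking inner products with $\theta$ and the $v_k$, and using Lemma 1, gives
$$d^{-1/2}P_{\mathcal S}A^\top g^{(l)}=\varepsilon J_l(\theta-v_l)+o_P(\sqrt d)\qquad(l\le i).$$
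Since $\|A\|=O_P(\sqrt d)$ and $\|P_{\mathcal S}G''\|=O_P(1)$, these two estimates give (b). ∎

**Proof of Theorem 1.** Take $\lambda=0$. The posterior mean given a set of vectors $T$ is $f_\tau(\sum\sqrt s\,T)$, where $\tau=\sum s$. By Lemma 2(b), the coupled process obeys the updates of Algorithm 1 up to errors $o_P(\sqrt d)$. Its final error converges to $\nu_R+O(\varepsilon)$.

At turn $n$, replace $g_\nu$ by a bounded function that is $L_n$-Lipschitz in $\omega$ and within $\eta_n$ of $g_\nu$ in $L^2$. Such functions are dense. The maps $f_\tau$ are $C$-Lipschitz, since their derivatives are posterior variances.

Suppose the algorithm and the coupled process differ by $\delta\sqrt d$ before turn $n$. With high probability they then differ by at most $C((1+L_n)\delta+\eta_n)\sqrt d$ after it. There are finitely many turns, so choosing the $\eta_n$ from last to first makes the final difference as small as we wish. The same estimate permits rounding to $O(\log d)$ bits per coordinate, and a node stores $O(B)$ vectors. ∎

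## Appendix C: The Information Released by One Block

### C.1 Statement

Let $O$ be Gaussian observations of $\theta$ with total SNR $\tau\le C$. Let $(A,y)$ be a block that is independent of $O$ given $\theta$. Put
$$v=\mathbb E[\theta\mid O],\quad\nu=\operatorname{mmse}(\tau),\quad x=\frac{\theta-v}{\sqrt{d\nu}},\quad\omega=\frac{Av}{\sqrt d},\quad t=Ax.$$
The labels are drawn from the channel at $\omega+\sqrt\nu\,t$. Both $\|x\|^2$ and $\|t\|^2/m$ have mean $1$ and converge to $1$ in every $L^r$ with $r<\infty$.

In this appendix the channel may depend on $d$. We assume that labels are discrete with finite entropy, and that each label confines its $z$ to an interval of length $2\Lambda$. Let $\bar J\le1/\nu$ be an upper bound on $J(\nu)$.

A summary $Z$ is published after $O$. It is followed by a conversation $\Pi=(M_1',M_1,\dots,M_p',M_p)$. We assume:

- **(H1)** $I(\theta;Z\mid O,A,y)=o(d)$ and $I(\theta;Z\mid O)\ge\frac m2(\nu\bar J-C\varepsilon)$.
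- **(H2)** Each $M_i$ is a function of $(A,y)$ and what precedes it. Each $M_i'$ is independent of $(A,y)$ given $\theta$ and what precedes it.
- **(H3)** $I(\theta,A,y;Z,\Pi\mid O)=o(d^2)$.

**Proposition 1.** Let $\kappa=I(\theta;\Pi\mid O,Z,A,y)$. For large $d$,
$$\kappa\le I(\theta;\Pi\mid O,Z)\le(1+C\varepsilon)\kappa+C\varepsilon^2d.$$
The first inequality does not need (H1).

### C.2 Two lemmas

Write $\mathsf h_0=\frac m2\log(2\pi e)$, $k=\lceil\varepsilon m\rceil$ and $\delta=\varepsilon+\kappa/d$. An object is *generated from* $\mathcal C$ if it is a function of $\mathcal C$ and fresh randomness.

**Lemma 3.** We have $\mathsf h(t\mid O,A)\ge-Cm$. Let $U\subset\mathbb R^d$ be a random subspace with $\dim U\le m$ and $I(\theta;U\mid O,A,t)\le\kappa'$. Then
$$\mathbb E\|P_Ux\|^2\le C(\varepsilon+\kappa'/d),\qquad\mathbb E\log\frac1{\operatorname{dist}(x,U)}\le C(\varepsilon+\kappa'/d).$$

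*Proof.* By Assumption 1, given $O$, the coordinates of $\sqrt d\,x$ are independent and centered. Each is a bounded variable plus an independent Gaussian with variance in $[c,C]$. In particular $x=x_0+cG/\sqrt d$, with $G$ standard Gaussian and independent of $(x_0,O,A)$.

Let $P_A$ project onto the row space of $A$, and let $x^\perp=P_A^\perp x$. Conditioning further on $x_0$ and $P_A^\perp G$ gives
$$\mathsf h(t\mid x^\perp,O,A)\ge\mathsf h(cAG/\sqrt d\mid A)\ge-Cm.$$
The last step holds because $\det(AA^\top)$ is a product of chi-square variables, each with at least $d/2$ degrees of freedom. This proves the first claim. Since $\mathsf h(t\mid O,A)\le\mathsf h_0$, it also gives
$$I(x^\perp;U\mid O,A)\le Cm+\kappa'.$$

Put $U'=P_A^\perp U$ and $r=\|P_{U'}^\perp x^\perp\|$, so that $r\le\operatorname{dist}(x,U)$. For a fixed $U$, (F2) gives $\mathbb E\exp(cd\|P_{U'}x\|^2)\le2^m$. Anderson's inequality and the negative moments of a chi variable give $\mathbb E(c_0/r)^{d/4}\le1$ for a small constant $c_0$. Both quantities depend on $x$ only through $x^\perp$. So (F1) yields
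$$\mathbb E\|P_{U'}x\|^2+\mathbb E\log_+(c_0/r)\le C(\varepsilon+\kappa'/d).$$

To finish, use $\mathbb E\|P_Ax\|^2=\varepsilon$ together with
$$\|P_Ux\|^2\le\|P_Ax\|^2+\|P_{U'}x\|^2=\|x\|^2-r^2,\qquad\log(1/r)\le C(1-r^2)_++\log_+(c_0/r).\qquad∎$$

The vector $t$ is a function of $(\theta,O,A)$, and $y$ is independent of $\theta$ given $(O,A,t)$. So (H1) gives $I(\theta;y,Z,\Pi\mid O,A,t)\le\kappa+o(d)$. Hence Lemma 3 gives the bound $C\delta$ for every $U$ of dimension at most $m$ generated from $(O,A,t,y,Z,\Pi)$.

The next lemma is where the memory bound enters. A short transcript cannot account for the constraints that $k$ replicas place on $A$.

**Lemma 4.** Let $\mathcal C$ consist of $(O,\omega,y,Z)$ and a prefix of $\Pi$. Let $X$ determine vectors $x_1,\dots,x_q$ with mean $\bar x$, where $q\in\{1,2\}$. Suppose that
$$\mathbb E\log\big(1/\operatorname{dist}(x_l,\ U+\operatorname{span}(x_{<l}))\big)\le C\delta$$
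for each $l$ and each $U$ of dimension at most $2k$ generated from $(A,\mathcal C)$. Then
$$I(X;A\mid\mathcal C)\ge\sum_{l\le q}\Big[\frac m2\log2\pi-\mathsf h(Ax_l\mid X,\mathcal C)\Big]+\frac12\inf_V\mathbb E\frac{\operatorname{dist}(A\bar x,V)^2}{\|\bar x\|^2}-Cm\delta.$$
The infimum is over subspaces $V\subset\mathbb R^m$ of dimension at most $2k$ generated from $(A,\mathcal C)$.

*Proof.* Draw copies $X^1,\dots,X^k$ independently given $(A,\mathcal C)$. Then
$$kI(X;A\mid\mathcal C)\ge I(X^{1:k};A\mid\mathcal C)=I(X^{1:k},\mathcal C;A\mid O,\omega)-I(\mathcal C;A\mid O,\omega).$$
By (H3) and Lemma 3, the subtracted term is at most $I(t;A\mid O,\omega)+o(d^2)=o(d^2)$. After division by $k$ it is $o(d)$.

Apply Gram–Schmidt to $v,x_1^1,\dots,x_q^k$ in this order. Let $w_l^a$ be the unit vector produced by $x_l^a$, and let $r_l^a$ be the distance from $x_l^a$ to the span of its predecessors.

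Under the law of $A$ given $(O,\omega)$, the images of fixed orthonormal vectors orthogonal to $v$ are independent standard Gaussians. Data processing therefore bounds $I(X^{1:k},\mathcal C;A\mid O,\omega)$ from below by
$$\sum_{a,l}\Big[\frac m2\log2\pi+\frac12\mathbb E\|Aw_l^a\|^2-\mathsf h\big(Aw_l^a\mid X^{1:k},\mathcal C,\text{ earlier images}\big)\Big].$$

Under this conditioning, $Ax_l^a$ equals $r_l^aAw_l^a$ plus a known vector. So each entropy is at most $\mathsf h(Ax_l\mid X,\mathcal C)+m\,\mathbb E\log(1/r_l^a)$, and the last term is at most $Cm\delta$.

Let $U_a$ be spanned by $v$ and the vectors of the first $a-1$ copies. The span of $w_1^a,\dots,w_q^a$ contains $P_{U_a}^\perp\bar x^a$. Hence
$$\sum_l\|Aw_l^a\|^2\ge\frac{\|AP_{U_a}^\perp\bar x^a\|^2}{\|P_{U_a}^\perp\bar x^a\|^2}\ge\frac{\operatorname{dist}(A\bar x^a,AU_a)^2}{\|\bar x^a\|^2}.$$
The subspace $AU_a$ is an admissible $V$ for the $a$-th copy. Divide by $k$. ∎

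### C.3 Proof of Proposition 1

Let $\Pi_i$ be the conversation through $M_i$, with $\Pi_0$ empty. Put $\mathcal R=(O,\omega,y)$ and $\mathcal C_i=(\mathcal R,Z,\Pi_i)$. Define
$$F_i=I(\theta;A,y\mid O,Z,\Pi_i),\qquad L_i=I(t;\mathcal C_i\mid\theta,\mathcal R),\qquad D=\mathsf h_0-\mathsf h(t\mid\theta,\mathcal R)-\tfrac m2\nu\bar J,$$
$$\Delta_i=\Big(m(1-\nu\bar J)-\inf_V\mathbb E\operatorname{dist}(t,V)^2\Big)_+,$$
where $V$ is as in Lemma 4 with $\mathcal C=\mathcal C_i$. Thus $F_i$ is the information that the block still holds. The quantity $\Delta_i$ measures how much better its owner can predict $t$ than in the scalar model. All these quantities are finite.

**Step 1: an upper bound on the remaining information.** Publishing a function of $(A,y)$ cannot increase $I(\theta;A,y\mid\cdot)$. Neither can publishing a variable that is independent of $(A,y)$ given $\theta$. So $F_i$ is nonincreasing by (H2). The chain rule gives
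$$I(\theta;\Pi\mid O,Z)-\kappa=F_0-F_p\ge0.\tag{4}$$

The labels depend on $(\theta,A)$ only through $(\omega,t)$. Therefore
$$I(\theta;A,y\mid O)\le I(t;y\mid O,\omega)\le I(\theta;t\mid O,\omega)+I(t;y\mid\theta,O,\omega)\le\mathsf h_0-\mathsf h(t\mid\theta,\mathcal R).$$
Also $F_0=I(\theta;A,y\mid O)+I(\theta;Z\mid O,A,y)-I(\theta;Z\mid O)$. With (H1) we obtain
$$I(\theta;A\mid\mathcal C_i)\le F_i\le F_0\le D+C\varepsilon m.\tag{5}$$

**Step 2: a matching lower bound.** Apply Lemma 4 with $X=\theta$ and $x_1=x$. Its hypothesis holds by Lemma 3. Since $1/\|x\|^2\ge2-\|x\|^2$ and $\|x\|^2\to1$,
$$I(\theta;A\mid\mathcal C_i)\ge D+L_i-\Delta_i/2-Cm\delta.$$
Together with (5), this gives
$$F_0-F_i+L_i\le\Delta_i/2+Cm\delta.\tag{6}$$
It remains to prove that $\Delta_p\le Cm\delta$.

**Step 3: a reply cannot be tailored to the block.** Write $M'=M'_{i+1}$. We claim that
$$I(t;A\mid\mathcal C_i,M')\le\Delta_i+Cm\delta.\tag{7}$$

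Let $[t]$ be $t$ rounded down to a dyadic grid of mesh $\zeta$. We write $o_\zeta(1)$ for terms that vanish as $\zeta\to0$ with $d$ fixed. Let $\theta'$ be an independent copy of $\theta$ given $(A,\mathcal C_i,M',[t])$, and let $x'$ be the corresponding vector. Put $X=(M',[t],\theta,\theta')$.

By conditional independence of $\theta$ and $\theta'$,
$$I(X;A\mid\mathcal C_i)\le2I(\theta,M',[t];A\mid\m C_i)-I(M',[t];A\mid\mathcal C_i).$$
By (H2), $I(M';A\mid\mathcal C_i,\theta,[t])=0$. Moreover,
$$H([t]\mid\theta,\mathcal R)=\mathsf h(t\mid\theta,\mathcal R)-m\log\zeta+o_\zeta(1).$$
Set $D_\zeta=\mathsf h_0-m\log\zeta-\frac m2\nu\bar J$. Using (5), we get
$$I(X;A\mid\mathcal C_i)\le2D_\zeta-I([t];A\mid\mathcal C_i,M')+C\varepsilon m+o_\zeta(1).\tag{8}$$

Now apply Lemma 4 with $(x_1,x_2)=(x,x')$. Its hypothesis for $l=2$ follows from Lemma 3 after exchanging $\theta$ and $\theta'$. Both $Ax$ and $Ax'$ lie in the grid cell of $[t]$. So each entropy is at most $m\log\zeta$, and $\|A\bar x-[t]\|\le\zeta\sqrt m$. For the remaining term, use
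$$\|\bar x\|^{-2}\ge4-4\|\bar x\|^2=2-2\langle x,x'\rangle+\big(2-\|x\|^2-\|x'\|^2\big).$$
The final bracket contributes $o(m)$.

Let $\hat x=\mathbb E[x\mid A,\mathcal C_i,M',[t]]$. Jensen's inequality and Lemma 3 give $\mathbb E\|\hat x\|^2\le\mathbb E\|P_{\operatorname{span}\hat x}\,x\|^2\le C\delta$. For every admissible $V$, conditional independence then gives
$$\mathbb E\big[\operatorname{dist}([t],V)^2\langle x,x'\rangle\big]\le\mathbb E\big[\|[t]\|^2\|\hat x\|^2\big]\le Cm\delta+o_\zeta(1).$$
Consequently,
$$I(X;A\mid\mathcal C_i)\ge2D_\zeta-\Delta_i-Cm\delta-o_\zeta(1).$$
Comparing with (8) and letting $\zeta\to0$ proves (7).

**Step 4: prediction is controlled by a divergence.** Let $Q$ be the posterior of $t$ given $(\omega,y)$, computed as though $t\sim N(0,I_m)$ were independent of $\omega$. It is a product measure. Call its mean $\bar t$, and define
$$K_i=\mathbb E\,\mathrm{KL}\big(P_{t\mid A,\mathcal C_i}\,\|\,Q\big).$$

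Each label confines its $z$ to a bounded interval, so the coordinates of $t-\bar t$ are bounded by $C$. The law of one pair $(\omega_1,t_1)$ converges in total variation to that of the scalar model. Hence
$$\mathbb E\|t-\bar t\|^2\ge m(1-\nu\bar J)-o(m).$$

For an admissible $V$, put $V'=V+\operatorname{span}\bar t$. Then
$$\operatorname{dist}(t,V)^2\ge\|t-\bar t\|^2-\|P_{V'}(t-\bar t)\|^2.$$
By (F1) and (F2), the last term has mean at most $C(K_i+k)$. Therefore
$$\Delta_i\le C(K_i+\varepsilon m).\tag{9}$$

**Step 5: induction over the conversation.** Given $(\theta,O,\omega)$, the vector $t$ is Gaussian with covariance $\operatorname{dist}(x,\operatorname{span}v)^2I_m$. So Lemma 3 gives
$$\mathbb E\,\mathrm{KL}\big(P_{t\mid\theta,O,\omega}\,\|\,N(0,I_m)\big)=\mathsf h_0-\mathsf h(t\mid\theta,O,\omega)\le C\varepsilon m.\tag{10}$$
Conditioning both laws on the output of the same channel does not increase the expected divergence. Thus $\mathbb E\,\mathrm{KL}(P_{t\mid\theta,\mathcal R}\|Q)\le C\varepsilon m$.

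For the base case, apply Step 3 with a constant label, $\bar J=0$, and empty $Z$ and $\Pi$. This is allowed because Steps 1–3 did not use the interval condition. Here $V$ is generated from $(A,O)$, and $\operatorname{Cov}(x\mid O)\preceq(C/d)I$. So the corresponding $\Delta$ is
$$\sup_V\mathbb E\|P_VAx\|^2\le Ck\,\mathbb E\|A\|^2/d\le C\varepsilon m.$$
It follows that $I(t;A\mid O,\omega)\le C\varepsilon m$. Returning to the actual labels, (H1) and (10) give
$$K_0\le I(\theta;Z\mid O,A,y)+I(t;A\mid O,\omega)+\mathsf h_0-\mathsf h(t\mid O,\omega)\le C\varepsilon m.$$

For the inductive step, (H2) and convexity of the divergence give
$$K_{i+1}\le I(t;A\mid\mathcal C_i,M'_{i+1})+\mathbb E\,\mathrm{KL}(P_{t\mid\theta,\mathcal C_i}\|Q).$$
The last term is at most $L_i+C\varepsilon m$. By (6) and (7), $K_{i+1}\le\frac32\Delta_i+Cm\delta$.

Since $p$ is fixed, (9) yields $\Delta_p\le Cm\delta$. Then (4) and (6) prove the proposition. ∎

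## Appendix D: Proof of Theorem 2

**Reductions.** Fix the algorithm's randomness to its best value. Fix $\Lambda\ge1$ and append to each label the integer nearest to $z/(2\Lambda)$. The algorithm may ignore this integer.

Let $J_\Lambda$ belong to the enlarged channel. As $\Lambda\to\infty$, its posterior mean of $t$ converges almost surely to the original one, and the squares of these means are uniformly integrable. So $J_\Lambda\to J$, locally uniformly by Lemma 1. The value $\nu_R^\Lambda$ given by (2) therefore tends to $\nu_R$. It suffices to prove the theorem for the enlarged channel.

Construct the coupling of Appendix B for this channel, with $\lambda=\varepsilon$. Project $(u^{(i)}-u^{(i-1)})/\sqrt s$ onto a ball of radius $C\sqrt d$. By Lemma 2(b), the result is a function of $(O_i,A,y)$ whose mean squared distance from $\sqrt s\,\theta+G$ is $o(d)$.

Next replace the original label by its cell in a finite partition depending on $d$, keeping the appended integer. For fixed $d$, the nodes use finitely many maps with finite range. By martingale convergence, a sufficiently fine partition has two properties:

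- An algorithm that sees only the discretized labels reproduces all node states with probability at least $1-1/d$.
- The approximation of $\sqrt s\,\theta+G$ above can be computed from the discretized labels, still with error $o(d)$.

From now on $y$ is the discretized label. Discretizing can only decrease $J$, so we take $\bar J=J_\Lambda(\nu)$. Record the node's state after every turn. This transcript has $o(d^2)$ bits and determines the output.

**One node.** Let $\Pi^0$ and $T^0$ be the transcript and the Gaussian observations from earlier rounds. For a given node, let $\Pi^n$ and $T^n$ include in addition those of its first $n$ turns. Put
$$\kappa_n=I(\theta;\Pi^n\mid T^n).$$

At turn $n$, let $(A,y)$ be the active block. Write $T^n=(O,Z)$, where $Z$ consists of this block's own observations. View $\Pi^n$ as a conversation between the block and everything else. We check the hypotheses of Proposition 1.

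- By Lemma 2(a), the block and its auxiliary variables are independent of $O$ given $\theta$.
- The first part of (H1) follows from (F3). The observations in $Z$ have total SNR $(1-\varepsilon)\varepsilon\bar J$, so (F5) gives the second part.
- Given $\theta$ and the earlier observations, each new $T$ has a conditional density that involves only one block and its auxiliary variables. So given $(\theta,T^n)$, the node's blocks and the data of earlier rounds are mutually independent. Each message depends only on one of these and on earlier messages, which preserves the independence. This is (H2).
- The transcript has $o(d^2)$ bits, and $Z$ carries $O(d/\varepsilon)$ information by (F3). This is (H3).

The same argument gives (H2) and (H3) for $(T^{n-1},\Pi^{n-1})$. The last message is a function of the block and $\Pi^{n-1}$. So (F3) and the first inequality of Proposition 1 give
$$I(\theta;\Pi^n\mid T^n,A,y)\le I(\theta;\Pi^{n-1}\mid T^{n-1},A,y)+o(d)\le\kappa_{n-1}+o(d).$$
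The second inequality of Proposition 1 now yields
$$\kappa_n\le(1+C\varepsilon)\kappa_{n-1}+C\varepsilon^2d.$$
There are $p\alpha/\varepsilon$ turns, so $\kappa_{pB}\le C(\kappa_0+\varepsilon d)$.

**Merging the nodes.** Let $(\Pi_{(i)},T_{(i)})$ be what node $i$ adds during the round. These pairs are independent given $(\theta,\Pi^0,T^0)$. By Lemma 2(a), the $T_{(i)}$ are jointly independent of $\Pi^0$ given $(\theta,T^0)$. The chain rule and (F4) give
$$I\big(\theta;\Pi^0,\Pi_{(1:N)}\mid T^0,T_{(1:N)}\big)\le\kappa_0+\sum_iI\big(\theta;\Pi_{(i)}\mid\Pi^0,T^0,T_{(i)}\big)\le C(\kappa_0+\varepsilon d).$$
In the first round $\kappa_0=0$. After $R$ rounds, the full transcript $\Pi$ and the full set of observations $T$ therefore satisfy
$$I(\theta;\Pi\mid T)\le C\varepsilon d.\tag{11}$$

**From information to error.** Let $v=\mathbb E[\theta\mid T]$, and let $w$ be a unit vector along $\hat\theta-v$. Then
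$$\|\theta-\hat\theta\|^2\ge\|\theta-v\|^2-\langle\theta-v,w\rangle^2.$$
By (3) and the law of large numbers, $\|\theta-v\|^2/d$ converges in probability to $\nu_R^\Lambda+O(\varepsilon)$. By (F1), (F2) and (11), $\mathbb E\langle\theta-v,w\rangle^2\le C\varepsilon d$.

For small $\varepsilon$, Markov's inequality gives
$$\limsup_{d\to\infty}\mathbb P\big(\operatorname{err}(\hat\theta)\le\nu_R^\Lambda-\eta\big)\le C\varepsilon/\eta.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix E: Proofs of the Corollaries

**Corollary 1.** Here $f_\tau(u)=u/(1+\tau)$ and $\operatorname{mmse}(\tau)=1/(1+\tau)$. Substituting into (1) and (2) gives the recursion.

In terms of $v$, an inner step is
$$v\leftarrow v+\nu^+d^{-1/2}A^\top g_\nu(Av/\sqrt d,\,y),$$
where $\nu^+$ is the updated error. If $v_i$ is the final model of node $i$, the outer step is
$$v\leftarrow v+\frac{\nu_{r+1}}{\nu_{\rm loc}}\sum_i(v_i-v),$$
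with the errors taken from the discrete recursion.

Finally, $J>0$, so $\tau_r\to\infty$. Fisher information is lower semicontinuous and decreases under convolution, so $J(\nu)\uparrow J_0$ as $\nu\downarrow0$. Hence $\tau_R\sim NR\alpha J_0$. ∎

**Corollary 2.** By induction in (3), the SNR never exceeds a nonnegative solution of $\tau=\alpha j(\tau)$. The solution of (1) is nondecreasing, and a finite limit must solve this equation. So it tends to $\tau_{\rm AMP}$.

For the separation, take noiseless labels and $\theta_j=\pm\sqrt{1-\sigma^2}+\sigma G_j$ with uniform signs. By continuity, $\operatorname{mmse}(1)\ge c_1>0$ uniformly in $\sigma$. Take $\alpha=c_1$. Then $\alpha j(1)\le1$, so $\tau_{\rm AMP}\le1$, and the optimal error is at least $c_1$.

An unrestricted estimator can minimize the squared residual over the $2^d$ sign vectors. With $n=\lfloor\alpha d\rfloor$ samples, the true signs have residual at most $6\sigma^2n$ with high probability. A fixed vector with error at least $\eta$ does this well with probability at most $(6e\sigma^2/\eta)^{n/2}$. For small $\sigma$, a union bound shows that the minimizer has error below $\eta$ with high probability. ∎

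**Corollary 3.** For noiseless labels, $J(\nu)=1/\nu$. So $1+\tau(s)=(1+\tau(0))e^s$, and (2) gives the first claim.

For sign labels, let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then
$$J(\nu)=\frac1\nu\,\mathbb E\frac{\phi(w)^2}{\Phi(w)\Phi(-w)},\qquad w\sim N\Big(0,\frac{1-\nu}{\nu}\Big).$$
Thus $j(\tau)\sim c_2\sqrt\tau$ for a constant $c_2>0$. One pass gives $\tau\sim(c_2\alpha/2)^2$, whereas $\tau_{\rm AMP}\sim(c_2\alpha)^2$. ∎
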